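# Random state-affine reservoirs are nearly optimal on every set of inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly universal reservoir need not know the filter that it will approximate. It is shown here that it need not know the inputs either. With high probability, a single Gaussian state-affine system of dimension $k$ approximates the unit ball of Volterra filters, uniformly on any compact set of inputs and up to a polynomially small tolerance, as well as the best system of dimension of order $k/\log^4k$ designed for that set. The same draw serves all sets, and the readouts are bounded. A logarithmic loss of dimension is shown to be unavoidable. On the set of all uniformly bounded inputs, the error is $k^{-1/(2s)}$ up to logarithms, where $s\in(0,1)$ is determined by an optimal design problem for polynomial regression. This exponent is optimal and always exceeds the Monte Carlo exponent. It also exceeds by exactly $1/2$ the best exponent available to truncations and other linear reductions of the Volterra series.

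**Index Terms.** Reservoir computing, state-affine system, SigSAS, Volterra series, Kolmogorov width, restricted isometry property, optimal design.

## I. Introduction

An input/output system can be learnt by feeding its inputs to a fixed state-space system and regressing the outputs on the states. In *reservoir computing* the state equation is drawn at random. This saves the effort of designing it, and one would like to know how much accuracy is given up in exchange.

Cuchiero, Gonon, Grigoryeva, Ortega, and Teichmann [1] studied this procedure for the *state-affine systems (SAS)* of [2]. They realized truncated Volterra series as linear readouts of one tensor-valued system, the SigSAS. They then showed that its Johnson–Lindenstrauss projection is asymptotically a SAS with Gaussian coefficients. They call both systems *strongly universal*, since a change of filter affects only the readout.

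In this paper we ask whether the state equation can also ignore the *inputs*. Signals usually fill a small part of the sequence space, such as the trajectories of a dynamical system or the sequences allowed by a code. A designer who knows that set can spend every state variable on it, whereas a random reservoir knows nothing about it. We compare the two on every set at once.

The results known to us do not make this comparison. The bound of [1] for the projection error carries a power of the SigSAS dimension $N$, and its coefficient is smaller than one only when the reservoir dimension $k$ exceeds $N^2$. For random echo state networks, rates of Monte Carlo type were proved in [3], [4]. The Volterra kernel was introduced in [5], and infinite-width limits of Gaussian controlled systems were identified in [6]. Faster rates and spectral guarantees are available for independent random features [7], [8], Gaussian sketches [9], and tensor sketches with independent layers [10]. There the data set or its law is fixed before the draw. In the uniform norm, the advantage of random subspaces over linear methods goes back to Kashin [11], and it was studied for reproducing kernel Hilbert spaces in [12]. A reservoir, however, reuses the same random matrices at every time step, so its coordinates are not independent features.

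We proceed in three steps. First, we show that the Gaussian SAS nearly preserves the norm of every linear combination of about $k/\log^4k$ Volterra states. Second, we extend this property to all probability laws on the inputs. Finally, duality gives a uniform error bound on each input set, which we compare with the Kolmogorov width of that set (Theorem III.5). We then compute the optimal exponent for uniformly bounded inputs (Theorem IV.1). The classical tools used along the way are credited where they appear.

These results show that *designing the state equation for the inputs saves at most a polylogarithmic factor in dimension, and that a random reservoir can be polynomially more accurate than any truncated Volterra series of the same size*.

## II. Gaussian state-affine systems and Volterra filters

Fix $M>0$, a degree $p\ge1$, and a *gain* $\gamma\in(0,1)$, and write $D:=p+1$. Inputs are sequences $\mathbf z\in K_M:=[-M,M]^{\mathbb Z_-}$, a compact space in the product topology. The time delays are $(T_j\mathbf z)_t:=z_{t-j}$. We identify causal, time-invariant filters with functionals on $K_M$.

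A state equation has the *echo state property (ESP)* if it has exactly one bounded solution for each input. It has the *fading memory property (FMP)* if, in addition, the state at time $0$ is continuous in the input. The symbol $\|\cdot\|$ denotes Hilbert space norms and the associated operator norms.

### A. The Gaussian SAS and the Volterra state

Normalize the Vandermonde vector as
$$v(z):=\overline M^{-1}(1,z,\dots,z^p)^\top,\qquad \overline M^2:=\sum_{i=0}^pM^{2i}.$$
Fix $I_0\subset\{1,\dots,D\}$ with $1\in I_0$. Let $b(z)$ be $v(z)$ with the coordinates outside $I_0$ set to zero. On $[-M,M]$, both $v$ and $b$ have norm at most $1$ and are $(p/M)$-Lipschitz.

Let $G_0\in\mathbb R^{k\times D}$ and $G_1,\dots,G_D\in\mathbb R^{k\times k}$ have independent $\mathrm N(0,1/k)$ entries. The *Gaussian SAS* is
$$\mathbf x_t=A(z_t)\mathbf x_{t-1}+G_0b(z_t),\qquad A(z):=\gamma\sum_{i=1}^Dv_i(z)G_i.\tag{1}$$
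When the ESP holds, $x(\mathbf z)\in\mathbb R^k$ denotes the state at time $0$.

Up to a rescaling of the state, (1) is the random system of [1]. The parameter $\delta$ there corresponds to $\gamma=\delta\overline M/(2\sum_{i=0}^pM^i)\le\delta/2$. We allow every $\gamma<1$. For $\gamma>1$, the circular law gives $A(M)$ an eigenvalue outside the unit disk with probability tending to one, and the ESP then fails.

In the Hilbert space $\mathcal T:=\bigoplus_{j\ge1}(\mathbb R^D)^{\otimes j}$, define the *Volterra state*
$$\varphi(\mathbf z):=\sum_{j\ge0}\gamma^j\,b(z_{-j})\otimes v(z_{-j+1})\otimes\cdots\otimes v(z_0).\tag{2}$$
It collects the SigSAS tensors of all lags and is a degree-$p$ version of the Volterra reservoir of [5]. It is continuous, satisfies $\|\varphi\|^2\le(1-\gamma^2)^{-1}$, and solves
$$\varphi(\mathbf z)=b(z_0)+\gamma\,\varphi(T_1\mathbf z)\otimes v(z_0).\tag{3}$$

The *Volterra filters* are the functionals $H_W:=\langle W,\varphi(\cdot)\rangle$ with $W\in\mathcal T$. They include every readout of a SigSAS of degree $p$. Indeed, for $j\ge0$ and $S\in(\mathbb R^D)^{\otimes j}$,
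$$\langle S,v(z_{-j+1})\otimes\cdots\otimes v(z_0)\rangle=H_W(\mathbf z),\qquad W=\overline M\gamma^{-j}\,\mathbf e_1\otimes S.\tag{4}$$

### B. The best strongly universal system for given inputs

Let $Z\subset K_M$ be nonempty and compact. For a map $y:Z\to\mathbb R^m$, set
$$\operatorname{err}(y,Z):=\sup_{\|W\|\le1}\ \inf_{\overline W\in\mathbb R^m}\ \sup_{\mathbf z\in Z}\big|H_W(\mathbf z)-\langle\overline W,y(\mathbf z)\rangle\big|.$$
The *Kolmogorov width* $d_m(Z)$ is the infimum of $\operatorname{err}(y,Z)$ over all such maps. No strongly universal system with $m$ states and linear readouts has a smaller error, however its state equation is chosen.

In a *linear reduction*, $\overline W$ must be a bounded linear function of $W$. Truncating a Volterra series is a linear reduction. So is transporting the readout by the adjoint of a projection, as in [1]. If $\overline W=LW$, the worst error at $\mathbf z$ is $\|\varphi(\mathbf z)-L^*y(\mathbf z)\|$. The best error of a linear reduction is therefore
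$$a_m(Z):=\inf_{\dim V\le m}\ \sup_{\mathbf z\in Z}\operatorname{dist}(\varphi(\mathbf z),V),$$
where $V$ ranges over subspaces of $\mathcal T$.

An *input law* is any Borel probability measure $\nu$ on $K_M$. Let $\lambda_1(\nu)\ge\lambda_2(\nu)\ge\cdots$ be the eigenvalues of the operator $\int\langle\varphi,\cdot\rangle\varphi\,d\nu$, and set
$$\tau_m(\nu):=\sum_{j>m}\lambda_j(\nu)=\min_{\dim V\le m}\int\operatorname{dist}(\varphi,V)^2\,d\nu.$$
Thus $\tau_m(\nu)\le a_m(Z)^2$ whenever $\nu(Z)=1$.

The next lemma is a Hilbert space case of [13, Theorem 20]. We give a short proof with an explicit constant.

**Lemma II.1.** *For every compact $Z$ and every $m\ge1$, one has $a_{2m}(Z)\le2\sqrt m\,d_m(Z)$.*

## III. One reservoir for all inputs

### A. A restricted isometry property

Let $G:=(G_0|G_1|\cdots|G_D)$ act on $\mathbb R^D\oplus(\mathbb R^k\otimes\mathbb R^D)$. Then (1) reads
$$\mathbf x_t=G\big(b(z_t)\oplus\gamma\,\mathbf x_{t-1}\otimes v(z_t)\big).\tag{5}$$
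This is the recursion (3), followed at each step by the same Johnson–Lindenstrauss map. The vectors to which $G$ is applied depend on $G$. We handle this with the standard Gaussian conditioning argument (see, for instance, [14]).

**Lemma III.1.** *Let $0<\eta<1$ and $r\le\eta^2k/4$. Let $\mathbf q_1,\dots,\mathbf q_r$ be vectors such that each $\mathbf q_j$ is a measurable function of $G\mathbf q_1,\dots,G\mathbf q_{j-1}$. With probability at least $1-2e^{-\eta^2k/8}$, every $\mathbf q$ in their span satisfies*
$$(1-\eta)\|\mathbf q\|\le\|G\mathbf q\|\le(1+\eta)\|\mathbf q\|.$$

**Proposition III.2.** *Let $0<\varepsilon\le1/2$, and let $n,l\ge1$ be integers with*
$$(1-\gamma)l\ge\log(6k),\qquad k\ge256\,\varepsilon^{-2}n\,l^4\log(2D).$$
*Set $\zeta_0:=20ke^{-(1-\gamma)l}$. With probability at least $1-6k\exp(-\varepsilon^2k/(64l^2))$, the system (1) has the ESP and the FMP, and*
$$\left|\,\Big\|\sum_{i=1}^nc_ix(\mathbf z^i)\Big\|-\Big\|\sum_{i=1}^nc_i\varphi(\mathbf z^i)\Big\|\,\right|\le\varepsilon\Big\|\sum_{i=1}^nc_i\varphi(\mathbf z^i)\Big\|+\zeta_0\sum_{i=1}^n|c_i|\tag{6}$$
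*for all $\mathbf z^1,\dots,\mathbf z^n\in K_M$ and all $c\in\mathbb R^n$.*

### B. From finitely many inputs to arbitrary input laws

The next step is deterministic, so it needs no union bound over laws. It combines volume sampling [15], [16] with Maurey's empirical method. The latter was used in [17] to extend estimates on sparse vectors to all vectors.

**Lemma III.3.** *Let $m,q\ge1$. Let $x:K_M\to\mathbb R^k$ be continuous and satisfy (6) with $n=2m-1+q$, some $\varepsilon\le1/2$, and some $\zeta_0\ge0$. Then, for every input law $\nu$ and every unit vector $g\in L^2(\nu)$,*
$$\left|\,\Big\|\int gx\,d\nu\Big\|-\Big\|\int g\varphi\,d\nu\Big\|\,\right|\le\varepsilon\Big\|\int g\varphi\,d\nu\Big\|+3\sqrt{\frac{2\tau_m(\nu)}q}+6m\zeta_0.$$

Given a tolerance $\zeta\in(0,1)$, we set from now on
$$l:=\left\lceil\frac{\log(k^2/\zeta)}{1-\gamma}\right\rceil.\tag{7}$$

**Theorem III.4.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$, $m\ge1$, and $k\ge C_0\varepsilon^{-4}m\,l^4\log(2D)$. With probability at least $1-e^{-\sqrt k}$, the system (1) has the ESP and the FMP, and*
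$$\left|\,\Big\|\int gx\,d\nu\Big\|-\Big\|\int g\varphi\,d\nu\Big\|\,\right|\le\varepsilon\left(\Big\|\int g\varphi\,d\nu\Big\|+\sqrt{\frac{\tau_m(\nu)}m}+\zeta\right)\tag{8}$$
*for all input laws $\nu$ and all unit vectors $g\in L^2(\nu)$.*

*Remark.* Let $\mathcal K_\nu$ and $\widehat{\mathcal K}_\nu$ be the integral operators on $L^2(\nu)$ with kernels $\langle\varphi(\mathbf z),\varphi(\mathbf z')\rangle$ and $\langle x(\mathbf z),x(\mathbf z')\rangle$. With $\theta:=\sqrt{\tau_m(\nu)/m}+\zeta$, the bound (8) gives
$$(1-5\varepsilon)(\mathcal K_\nu+\theta^2I)\preceq\widehat{\mathcal K}_\nu+\theta^2I\preceq(1+5\varepsilon)(\mathcal K_\nu+\theta^2I).$$
This is a spectral approximation in the sense of [8], [10], but it holds for all data sets of all sizes on one event. In particular, $\nu$ may depend on $G$, as happens when the outputs of a reservoir are fed back as its inputs.

### C. The optimality theorem

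The following is our main result.

**Theorem III.5.** *There is an absolute constant $C_1$ with the following property. Let $m\ge1$, let $\zeta\in(0,1)$, and suppose that, with $l$ as in (7),*
$$k\ge C_1\,m\,l^4\log(2D).\tag{9}$$
*With probability at least $1-e^{-\sqrt k}$, the Gaussian SAS has the ESP and the FMP, and both of the following statements hold.*

**(i)** *For every compact $Z\subset K_M$ and every $W\in\mathcal T$, there is $\overline W\in\mathbb R^k$ with $\|\overline W\|\le\frac32\|W\|$ and*
$$\sup_{\mathbf z\in Z}\big|H_W(\mathbf z)-\langle\overline W,x(\mathbf z)\rangle\big|\le\left(\frac{a_{2m}(Z)}{2\sqrt m}+\zeta\right)\|W\|.\tag{10}$$
*In particular,*
$$\operatorname{err}(x,Z)\le d_m(Z)+\zeta\qquad\text{for every compact }Z\subset K_M.\tag{11}$$

**(ii)** *For every input law $\nu$ and every $W\in\mathcal T$, there is $\overline W\in\mathbb R^k$ with $\|\overline W\|\le\frac32\|W\|$ and*
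$$\big\|H_W-\langle\overline W,x\rangle\big\|_{L^2(\nu)}\le\left(\frac12\sqrt{\frac{\tau_{2m}(\nu)}m}+\zeta\right)\|W\|.$$

*Remark.* No assumption is made on the geometry of $Z$ or on the decay of its widths. The degree $p$ enters (9) only through its logarithm. The readout in (i) solves a convex problem that depends on $Z$, and in general it is not linear in $W$. This freedom is what allows the factor $1/\sqrt m$ in (10).

At least one of the four logarithms in $l^4$ is needed by any system with fading memory, random or not.

**Proposition III.6.** *There is $c=c(p,M,\gamma)\in(0,1)$ with the following property. Let $y:K_M\to\mathbb R^k$ be continuous and let $m\ge2$ be a power of two. Then some set $Z$ with at most $m$ points satisfies*
$$d_m(Z)=0,\qquad\operatorname{err}(y,Z)\ge c^{\,\log_2m+2k/m}.$$
*Hence (11) can hold with $y$ in place of $x$ only if*
$$k\ge\frac m2\left(\frac{\log(1/\zeta)}{\log(1/c)}-\log_2m\right).$$

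## IV. Approximation rates

### A. Uniformly bounded inputs

We now take $Z=K_M$. For a probability measure $\xi$ on $[-M,M]$, consider the rescaled Hankel moment matrix
$$\Sigma_\xi:=\gamma^2\int v(z)v(z)^\top\,d\xi(z).$$
Maximizing $\operatorname{tr}(\Sigma_\xi^s)$ over $\xi$ is one of Kiefer's optimal design problems for polynomial regression [18]. Its value determines the rate.

**Theorem IV.1.** *There is a unique $s\in(0,1)$ such that*
$$\max_\xi\ \operatorname{tr}(\Sigma_\xi^s)=1.\tag{12}$$
*The following statements hold with constants $c,C>0$ that depend only on $p$, $M$, and $\gamma$.*

**(i)** *For all large $k$, with probability at least $1-e^{-\sqrt k}$, the Gaussian SAS satisfies*
$$\operatorname{err}(x,K_M)\le C\left(\frac{\log^4k}{k}\right)^{1/(2s)}.$$

**(ii)** *Every map $y:K_M\to\mathbb R^k$ satisfies $\operatorname{err}(y,K_M)\ge c\,k^{-1/(2s)}$.*

**(iii)** *The best error of a linear reduction satisfies*
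$$c\,k^{1/2-1/(2s)}\le a_k(K_M)\le C\,k^{1/2-1/(2s)}.$$

*Remark.* By concavity, $\operatorname{tr}(\Sigma_\xi^s)\le D^{1-s}\gamma^{2s}$, and hence
$$\frac1{2s}\ge\frac12+\frac{\log(1/\gamma)}{\log D}.$$
For $p=M=1$, the uniform measure on $\{-1,1\}$ gives equality. If moreover $\gamma=1/2$, the Gaussian SAS has error $k^{-3/2}$ up to logarithms. The best linear reduction has error of order $k^{-1}$, and the Monte Carlo rate is $k^{-1/2}$.

### B. General fading memory filters with binary inputs

The class $\{H_W:\|W\|\le1\}$ depends on the gain of the reservoir. For binary inputs, (10) also gives nearly optimal bounds for classes defined only by how fast they forget.

Let $Z\subset\{-1,1\}^{\mathbb Z_-}$ be compact. Let $N_j$ be the number of distinct *windows* $(z_{-j+1},\dots,z_0)$ with $\mathbf z\in Z$, and set $N_0=1$. Let $w=(w_j)_{j\ge0}$ be positive and nonincreasing. Denote by $\mathcal F_w(Z)$ the set of functionals $H:Z\to[-w_0,w_0]$ such that $|H(\mathbf z)-H(\mathbf z')|\le w_j$ whenever $\mathbf z$ and $\mathbf z'$ share their window of length $j$.

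**Corollary IV.2.** *Let $M=1$ and let $p$ be odd. On the event of Theorem III.5, the following holds for all such $Z$, all $w$ with $w_{i+1}\ge\gamma w_i$ for every $i$, and all $j$ with*
$$N_0+\dots+N_j\le m,\qquad\zeta\le\gamma^j/\sqrt m.$$
*Every $H\in\mathcal F_w(Z)$ lies within $C(p,\gamma)\,w_j$ of a linear readout of $x$, uniformly on $Z$.*

*Conversely, for any map from $Z$ into a space of dimension less than $N_{j+1}$, some $H\in\mathcal F_w(Z)$ is at uniform distance at least $w_j/2$ from all its linear readouts.*

Thus $N_j$ states are necessary for an error below $w_j/2$. The same number, times a polynomial in $j$ and $\log N_j$, suffices for an error of order $w_j$.

## V. Conclusion

We have compared the Gaussian state-affine reservoirs of [1] with the best strongly universal systems that can be designed for a given set of inputs. The comparison gives three conclusions:

- One draw matches the Kolmogorov width of every compact input set, with bounded readouts and a polylogarithmic loss of dimension.
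- On uniformly bounded inputs the optimal exponent is given by the design problem (12). The Gaussian SAS attains it for every gain below one.
- Linear reductions of the Volterra series miss that exponent by exactly $1/2$. Refitting the readout after the random projection is therefore essential.

We have not determined the exact power of the logarithm in (9), which lies between one and four. We have also made no attempt to optimize the absolute constants.

## Appendix

Throughout, $\Delta_j(\mathbf z^1,\dots,\mathbf z^j)$ denotes the Gram determinant of $\varphi(\mathbf z^1),\dots,\varphi(\mathbf z^j)$. Adding a vector to a family multiplies the Gram determinant by its squared distance to the span of that family.

### A. Proof of Lemma II.1

We may assume that $a:=a_{2m}(Z)>0$. Then $\Delta_{2m}$ has a positive maximum on $Z^{2m}$. Let $\mathbf z^1,\dots,\mathbf z^{2m}$ attain it, let $\Gamma$ be the corresponding Gram matrix, and let $V_i:=\operatorname{span}\{\varphi(\mathbf z^j):j\ne i\}$. By maximality,
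$$\operatorname{dist}(\varphi(\mathbf z^i),V_i)=\max_{\mathbf z\in Z}\operatorname{dist}(\varphi(\mathbf z),V_i)\ge a.$$
Since $(\Gamma^{-1})_{ii}=\operatorname{dist}(\varphi(\mathbf z^i),V_i)^{-2}$, the eigenvalues $g_1\ge\dots\ge g_{2m}$ of $\Gamma$ satisfy
$$m/g_{m+1}\le\operatorname{tr}\Gamma^{-1}\le2m/a^2.$$

The vectors $(H_W(\mathbf z^i))_{i\le2m}$ with $\|W\|\le1$ fill an ellipsoid with semiaxes $\sqrt{g_i}$. Given a subspace of $\mathbb R^{2m}$ of dimension at most $m$, this ellipsoid contains a vector of length $\sqrt{g_{m+1}}\ge a/\sqrt2$ orthogonal to it. In the maximum norm, the distance from that vector to the subspace is at least $(a/\sqrt2)/\sqrt{2m}=a/(2\sqrt m)$. ∎

### B. Proof of Lemma III.1

Apply the Gram–Schmidt procedure to $\mathbf q_1,\dots,\mathbf q_r$ to get orthonormal vectors $\mathbf u_1,\dots,\mathbf u_r$. When a residual vanishes, choose the next orthonormal vector by a fixed measurable rule. Let $P_j$ be the projection onto the span of $\mathbf u_1,\dots,\mathbf u_j$, and let $\mathcal G_j$ be the $\sigma$-algebra generated by $G\mathbf u_1,\dots,G\mathbf u_j$. By induction, $\mathbf q_{j+1}$ and $\mathbf u_{j+1}$ are $\mathcal G_j$-measurable.

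We claim that, given $\mathcal G_j$, the matrix $G(I-P_j)$ has the law of $G'(I-P_j)$, where $G'$ is an independent copy of $G$. This is clear for $j=0$. Suppose that it holds for $j$. Given $\mathcal G_j$, the vector $G\mathbf u_{j+1}$ is then $\mathrm N(0,I/k)$ and independent of $G(I-P_{j+1})$, which has the law of $G'(I-P_{j+1})$. This proves the claim for $j+1$.

It follows that $(G\mathbf u_1|\cdots|G\mathbf u_r)$ has independent $\mathrm N(0,1/k)$ entries. By [19, Corollary 5.35], with probability at least $1-2e^{-kt^2/2}$ the singular values of such a $k\times r$ matrix lie in
$$\big[\,1-\sqrt{r/k}-t,\ 1+\sqrt{r/k}+t\,\big].\tag{13}$$
Take $t=\eta/2$. ∎

### C. Proof of Proposition III.2

Set $\beta:=1-\gamma$ and $\eta:=\varepsilon/(2l)$. Let $\varphi_l$ be the sum of the terms with $j<l$ in (2), and let
$$x_l(\mathbf z):=\sum_{j<l}A(z_0)\cdots A(z_{-j+1})\,G_0b(z_{-j}).$$
These are the states obtained by running (3) and (5) for $l$ steps from zero.

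*Step 1: fixed inputs.* Fix $n$ inputs of length $l$, with time relabelled as $t=1,\dots,l$, and start both recursions at zero. Order the $nl$ vectors
$$\mathbf q^i_t:=b(z^i_t)\oplus\gamma\,\mathbf x^i_{t-1}\otimes v(z^i_t)$$
by increasing $t$. They satisfy the hypotheses of Lemma III.1, since $\mathbf x^i_t=G\mathbf q^i_t$ and $nl\le\eta^2k/4$.

Let $\widehat K_t$, $K_t$, $Q_t$, $B_t$, and $V_t$ be the $n\times n$ Gram matrices of the reservoir states, the Volterra states, the $\mathbf q^i_t$, the $b(z^i_t)$, and the $v(z^i_t)$, respectively. With $\circ$ denoting the entrywise product,
$$Q_t=B_t+\gamma^2\widehat K_{t-1}\circ V_t,\qquad K_t=B_t+\gamma^2K_{t-1}\circ V_t.$$
On the event of the lemma, $(1-\eta)^2Q_t\preceq\widehat K_t\preceq(1+\eta)^2Q_t$. Since $B_t,V_t\succeq0$, the Schur product theorem gives by induction
$$(1-\eta)^{2t}K_t\preceq\widehat K_t\preceq(1+\eta)^{2t}K_t.$$
Moreover, $(1+\eta)^l\le1+\varepsilon$ and $(1-\eta)^l\ge1-\varepsilon$. Hence, for all $c\in\mathbb R^n$,
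$$\Big|\,\big\|\textstyle\sum_ic_ix_l(\mathbf z^i)\big\|-\big\|\sum_ic_i\varphi_l(\mathbf z^i)\big\|\,\Big|\le\varepsilon\big\|\sum_ic_i\varphi_l(\mathbf z^i)\big\|.\tag{14}$$

The lemma also applies to the recursion $\mathbf y_t=G(0\oplus\gamma\mathbf y_{t-1}\otimes v(z_t))$, for one fixed input and with $\mathbf y_0$ a canonical basis vector $\mathbf e_a\in\mathbb R^k$. It gives
$$\|A(z_l)\cdots A(z_1)\mathbf e_a\|\le\tfrac32\gamma^l.\tag{15}$$
Each of (14) and (15) fails with probability at most $2\exp(-\varepsilon^2k/(32l^2))$.

*Step 2: a grid.* Let $h:=(2D)^{-4l}$. Choose a grid of $1/h$ points in $[-M,M]$ such that every point of the interval is within $hM$ of the grid. We require (14) for all $n$-tuples of grid inputs, and (15) for all grid inputs and all $a$. The number of requirements is at most
$$2k(2D)^{4nl^2}\le2k\exp\big(\varepsilon^2k/(64l^2)\big).$$
We also require $\|G\|\le2+\sqrt{2D}$, which implies $\|G\|\le2D$. The upper bound in (13) holds for matrices of any shape, so this fails with probability at most $2e^{-k/2}$. All the requirements therefore hold with the probability in the statement. We work on that event from now on.

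Each factor $A(z)$ or $G_0b(z)$ has norm at most $2D$. Rounding $z$ to the grid changes it by at most $2Dph$. By telescoping, rounding an input changes $x_l$, or a product of $l$ matrices $A(z)$, by at most
$$l^2p\,(2D)^lh\le(2D)^{-l}\le e^{-l}.$$
The same bound holds for $\varphi_l$.

*Step 3: the infinite past.* By (15), Step 2, and $\gamma\le e^{-\beta}$, every product of $l$ matrices $A(z)$ has norm at most
$$\tfrac32\sqrt k\,\gamma^l+e^{-l}\le3\sqrt k\,e^{-\beta l}\le\tfrac12.$$
The series $\sum_{j\ge0}A(z_0)\cdots A(z_{-j+1})G_0b(z_{-j})$ thus converges uniformly on $K_M$ and yields the only bounded solution of (1). This proves the ESP and the FMP. Furthermore,
$$x(\mathbf z)=x_l(\mathbf z)+A(z_0)\cdots A(z_{-l+1})\,x(T_l\mathbf z).$$
By (14) and Step 2, $\|x_l\|\le\frac32\sqrt l+1\le\frac52\sqrt k$ on $K_M$. Consequently $\sup\|x\|\le5\sqrt k$ and $\|x-x_l\|\le15ke^{-\beta l}$. Since $1/\beta\le l\le k$, we also have $\|\varphi-\varphi_l\|\le\gamma^l\beta^{-1/2}\le ke^{-\beta l}$.

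If $\mathbf z'$ is the rounding of $\mathbf z$, it follows that
$$\|x(\mathbf z)-x_l(\mathbf z')\|\le16ke^{-\beta l},\qquad\|\varphi(\mathbf z)-\varphi_l(\mathbf z')\|\le2ke^{-\beta l}.$$
Inserting these bounds in (14) gives (6), because $16+2(1+\varepsilon)\le20$. ∎

### D. Proof of Lemma III.3

*Step 1: choice of centers.* Let $\pi_j$ be the $j$th elementary symmetric function of the eigenvalues $\lambda_i(\nu)$. Expanding $\varphi$ in the corresponding eigenbasis and using the Cauchy–Binet formula gives
$$\int\Delta_j\,d\nu^{\otimes j}=j!\,\pi_j.$$
Let $r$ be the minimum of $2m-1$ and the number of nonzero eigenvalues. Draw centers $(\mathbf z^1,\dots,\mathbf z^r)$ with density $\Delta_r/(r!\,\pi_r)$ with respect to $\nu^{\otimes r}$. Let $\sum_ic_i(\mathbf z)\varphi(\mathbf z^i)$ be the orthogonal projection of $\varphi(\mathbf z)$ onto the span of the $\varphi(\mathbf z^i)$, and set
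$$R(\mathbf z):=\varphi(\mathbf z)-\sum_ic_i(\mathbf z)\varphi(\mathbf z^i),\qquad\sigma(\mathbf z):=1+\sum_i|c_i(\mathbf z)|.$$
We claim that
$$\mathbb E\|R\|_{L^2(\nu)}\le\sqrt{2\tau_m(\nu)},\qquad\mathbb E\|\sigma\|_{L^2(\nu)}\le2m.\tag{16}$$

For the first bound, $\|R(\mathbf z)\|^2\Delta_r=\Delta_{r+1}(\mathbf z^1,\dots,\mathbf z^r,\mathbf z)$, so that
$$\mathbb E\|R\|^2_{L^2(\nu)}\le(r+1)\pi_{r+1}/\pi_r.$$
The right-hand side vanishes unless $r=2m-1$. Every set of $2m$ indices contains at least $m$ indices larger than $m$. Hence $m\pi_{2m}\le\pi_{2m-1}\tau_m(\nu)$, which gives the first bound.

For the second, $c_i(\mathbf z)^2\Delta_r$ is the Gram determinant obtained by replacing $\varphi(\mathbf z^i)$ with the projection of $\varphi(\mathbf z)$. It can only increase if $\varphi(\mathbf z)$ itself is used. Integrating in all variables gives $\mathbb E\|c_i\|^2_{L^2(\nu)}\le1$, and so $\mathbb E\|\sigma\|_{L^2(\nu)}\le1+r\le2m$.

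*Step 2: sampling the residual.* Fix the centers and put $\widehat R(\mathbf z):=x(\mathbf z)-\sum_ic_i(\mathbf z)x(\mathbf z^i)$. By (6),
$$\|\widehat R(\mathbf z)\|\le(1+\varepsilon)\|R(\mathbf z)\|+\zeta_0\sigma(\mathbf z).\tag{17}$$
Draw $\mathbf y^1,\dots,\mathbf y^q$ independently from $g^2\,d\nu$, and form the signed measure
$$\mu:=\sum_i\Big(\int gc_i\,d\nu\Big)\delta_{\mathbf z^i}+\frac1q\sum_{j=1}^q\frac1{g(\mathbf y^j)}\Big(\delta_{\mathbf y^j}-\sum_ic_i(\mathbf y^j)\delta_{\mathbf z^i}\Big).$$
It has at most $n$ atoms. Its expected total variation is at most $2\int|g|\sigma\,d\nu\le2\|\sigma\|_{L^2(\nu)}$.

Write $u:=\int g\varphi\,d\nu$, $\hat u:=\int gx\,d\nu$, $u':=\int\varphi\,d\mu$, and $\hat u':=\int x\,d\mu$. Then
$$u'-u=\frac1q\sum_{j=1}^q\frac{R(\mathbf y^j)}{g(\mathbf y^j)}-\int gR\,d\nu.$$
This is an average of $q$ independent centered vectors, so $\mathbb E\|u'-u\|\le\|R\|_{L^2(\nu)}/\sqrt q$. In the same way, $\mathbb E\|\hat u'-\hat u\|\le\|\widehat R\|_{L^2(\nu)}/\sqrt q$. Applying (6) to $\mu$ gives
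$$\big|\|\hat u\|-\|u\|\big|\le\varepsilon\|u\|+(1+\varepsilon)\|u'-u\|+\|\hat u'-\hat u\|+\zeta_0\|\mu\|_{\mathrm{TV}}.$$
Take expectations over the $\mathbf y^j$, and use (17) and $\varepsilon\le1/2$:
$$\big|\|\hat u\|-\|u\|\big|\le\varepsilon\|u\|+\frac3{\sqrt q}\|R\|_{L^2(\nu)}+3\zeta_0\|\sigma\|_{L^2(\nu)}.$$
Averaging over the centers and using (16) completes the proof. ∎

### E. Proof of Theorem III.4

Take $C_0:=2^{14}$, $q:=\lceil18m/\varepsilon^2\rceil$, and $n:=2m-1+q\le19m/\varepsilon^2$. The hypotheses of Proposition III.2 hold, because $256\cdot19\le C_0$ and $k^2/\zeta\ge6k$. Moreover, $l^2\le\varepsilon^2\sqrt k/128$, so the failure probability is at most $6ke^{-2\sqrt k}\le e^{-\sqrt k}$.

Now apply Lemma III.3. The choice of $q$ gives $3\sqrt{2\tau_m(\nu)/q}\le\varepsilon\sqrt{\tau_m(\nu)/m}$. By (7), $6m\zeta_0\le120m\zeta/k\le\varepsilon\zeta$. ∎

### F. Proof of Theorem III.5

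Take $C_1:=162\,C_0$, and apply Theorem III.4 with $\varepsilon=1/3$ and with $2m$ in place of $m$. For all $\nu$ and all unit vectors $g\in L^2(\nu)$, (8) gives
$$\Big\|\int g\varphi\,d\nu\Big\|-\frac32\Big\|\int gx\,d\nu\Big\|\le\frac12\sqrt{\frac{\tau_{2m}(\nu)}{2m}}+\frac\zeta2.\tag{18}$$
By homogeneity, let $\|W\|=1$. The set $\mathcal C:=\{\langle\overline W,x\rangle:\|\overline W\|\le3/2\}$ is convex and compact in $C(Z)$, so the distance from $H_W$ to it is attained.

Suppose that this distance is positive. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $Z$ with total variation one such that
$$\operatorname{dist}(H_W,\mathcal C)=\int H_W\,d\mu-\sup_{F\in\mathcal C}\int F\,d\mu\le\Big\|\int\varphi\,d\mu\Big\|-\frac32\Big\|\int x\,d\mu\Big\|.$$
Write $d\mu=g\,d\nu$ with $\nu:=|\mu|$ and $|g|=1$. This law depends on $G$, which (18) allows. Since $\tau_{2m}(\nu)\le a_{2m}(Z)^2$, we obtain (10). Lemma II.1 then gives (11).

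For (ii), repeat the argument in $L^2(\nu)$, where the separating functional is a unit vector $g$. ∎

### G. Proof of Proposition III.6

Write $m=2n$ with $n=2^j$, and let $h:=\lfloor k/n\rfloor+1$. Write the points of the unit sphere of $\mathbb R^{nh}$ as $t=(t^\sigma)_{\sigma\in\{-1,1\}^j}$, with $t^\sigma\in\mathbb R^h$. Let $\mathbf z^\sigma(t)$ be the input with entries $M\sigma$ at lags $0,\dots,j-1$, entries $Mt^\sigma$ at lags $j,\dots,j+h-1$, and zeros elsewhere. Set
$$\mu_t:=\sum_\sigma\big(\delta_{\mathbf z^\sigma(t)}-\delta_{\mathbf z^\sigma(-t)}\big).$$
The map $t\mapsto\int y\,d\mu_t\in\mathbb R^k$ is odd and continuous, and $nh>k$. By the Borsuk–Ulam theorem it vanishes at some $t$. Let $Z$ consist of the corresponding points $\mathbf z^\sigma(\pm t)$. There are at most $m$ of them, so $d_m(Z)=0$.

Choose $\sigma$ and $a\in\{0,\dots,h-1\}$ with $|t^\sigma_a|\ge(nh)^{-1/2}$, and define
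$$H(\mathbf z):=\frac{z_{-j-a}}M\prod_{i=0}^{j-1}\frac{1+\sigma_iz_{-i}/M}2.$$
Then $\int H\,d\mu_t=2t^\sigma_a$. The measure $\mu_t$ annihilates every readout of $y$ and has total variation at most $2n$. Hence every readout is at distance at least $n^{-3/2}h^{-1/2}$ from $H$ on $Z$.

Counting factors equal to one, $H$ is a product of $j+h$ factors $\langle S_i,v(z_{-i})\rangle$ with $\|S_i\|\le\overline M\max\{1,1/M\}$. By (4), $H=H_W$ with
$$\|W\|\le\overline M\big(\overline M\max\{1,1/M\}/\gamma\big)^{j+h}.$$
Therefore $\operatorname{err}(y,Z)\ge c^{\,j+h}$ for some $c=c(p,M,\gamma)\in(0,1)$. Finally, $j+h\le\log_2m+2k/m$. ∎

### H. Proof of Theorem IV.1

*Step 1: the optimal design.* The matrices $\Sigma_\xi$ form a compact convex set. They are nonzero and have trace at most $\gamma^2<1$. Hence $P(s):=\max_\xi\operatorname{tr}(\Sigma_\xi^s)$ is continuous and strictly decreasing on $(0,1]$, with $P(1)=\gamma^2$. The uniform law $\xi_0$ on $[-M,M]$ satisfies $\Sigma_{\xi_0}\succeq c_0I$ for some $c_0>0$, so $P(s)\to D\ge2$ as $s\to0$. Thus (12) has a unique solution $s\in(0,1)$.

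Let $\xi$ attain the maximum in (12). Let $\mu_1,\dots,\mu_D$ be the eigenvalues of $\Sigma_\xi$, with orthonormal eigenvectors $u_1,\dots,u_D$. The smallest eigenvalue $\mu_{\min}$ is positive. Otherwise the measure $(1-t)\xi+t\xi_0$ would give a value of at least $(1-t)^s+(c_0t)^s$, which exceeds $1$ for small $t>0$.

The functions $\psi_i(z):=\gamma\langle v(z),u_i\rangle/\sqrt{\mu_i}$ are orthonormal in $L^2(\xi)$. The derivative of the objective along $(1-t)\xi+t\delta_z$ at $t=0$ is nonpositive, that is,
$$s\operatorname{tr}\Big(\Sigma_\xi^{s-1}\big(\gamma^2v(z)v(z)^\top-\Sigma_\xi\big)\Big)\le0.$$
This is Kiefer's optimality condition [18]. Together with (12), it reads
$$\sum_i\mu_i^s=1,\qquad\sum_i\mu_i^s\psi_i(z)^2\le1\quad\text{for all }z\in[-M,M].\tag{19}$$

*Step 2: a tree.* For a word $\alpha=(i_0,\dots,i_{j-1})$ of length $|\alpha|=j$, put
$$\mu_\alpha:=\prod_{t<j}\mu_{i_t},\qquad\psi_\alpha(\mathbf z):=\prod_{t<j}\psi_{i_t}(z_{-t}),\qquad u_\alpha:=u_{i_{j-1}}\otimes\cdots\otimes u_{i_0}.$$
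Fix $0<\kappa<1$. As in Tunstall coding, the words with $\mu_\alpha>\kappa$ form the set $\mathcal I$ of internal nodes of a finite $D$-ary tree. Its set of leaves $\mathcal L$ consists of the one-letter extensions of words in $\mathcal I$ that are not in $\mathcal I$. Every leaf satisfies $\kappa\mu_{\min}<\mu_\alpha\le\kappa$, and $|\mathcal I|\le|\mathcal L|$.

Splitting one node at a time and using (19) gives
$$\sum_{\alpha\in\mathcal L}\mu_\alpha^s=1,\qquad\sum_{\alpha\in\mathcal L}\mu_\alpha^s\psi_\alpha(\mathbf z)^2\le1\quad\text{for all }\mathbf z\in K_M.\tag{20}$$
In particular, $\kappa^{-s}\le|\mathcal L|\le(\kappa\mu_{\min})^{-s}$.

Two distinct leaves differ at a position that both possess. Hence the subspaces $\mathcal T\otimes u_\alpha$, $\alpha\in\mathcal L$, are mutually orthogonal. For the same reason, the $\psi_\alpha$, $\alpha\in\mathcal L$, are orthonormal in $L^2(\nu)$, where $\nu:=\xi^{\otimes\mathbb Z_-}$.

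*Step 3: the upper bound in (iii).* Iterating (3) along the tree gives
$$\varphi(\mathbf z)=\sum_{\alpha\in\mathcal I}\sqrt{\mu_\alpha}\,\psi_\alpha(\mathbf z)\,b(z_{-|\alpha|})\otimes u_\alpha+\sum_{\alpha\in\mathcal L}\sqrt{\mu_\alpha}\,\psi_\alpha(\mathbf z)\,\varphi(T_{|\alpha|}\mathbf z)\otimes u_\alpha.$$
The first sum lies in a fixed subspace of dimension at most $D(\kappa\mu_{\min})^{-s}$. By orthogonality and (20), the squared norm of the second is at most
$$\frac1{1-\gamma^2}\sum_{\alpha\in\mathcal L}\mu_\alpha\psi_\alpha(\mathbf z)^2\le\frac{\kappa^{1-s}}{1-\gamma^2}.$$
For large $m$, take $\kappa:=(D/m)^{1/s}/\mu_{\min}$. This gives $a_m(K_M)^2\le Cm^{1-1/s}$. Enlarging $C$ covers the remaining values of $m$.

*Step 4: the lower bounds.* The vectors $\mathbf e_1\otimes u_\alpha$, $\alpha\in\mathcal L$, are orthonormal, and
$$H_{\mathbf e_1\otimes u_\alpha}=\overline M^{-1}\sqrt{\mu_\alpha}\,\psi_\alpha.$$
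By the min-max principle, at least $\kappa^{-s}$ of the eigenvalues $\lambda_j(\nu)$ exceed $\kappa\mu_{\min}/\overline M^2$. Taking $\kappa:=(2m)^{-1/s}$ gives
$$a_m(K_M)^2\ge\tau_m(\nu)\ge m\lambda_{2m}(\nu)\ge c\,m^{1-1/s}.$$
This completes the proof of (iii). Part (ii) follows from Lemma II.1.

*Step 5: the Gaussian SAS.* Take $\zeta:=k^{-1/(2s)}$. For large $k$, condition (9) holds with $m:=\lfloor c_1k/\log^4k\rfloor$ and a small constant $c_1=c_1(p,M,\gamma)$. Inserting the upper bound of (iii) in (10) gives (i). ∎

### I. Proof of Corollary IV.2

Since $M=1$ and $p$ is odd, $v(1)$ and $v(-1)$ are orthonormal. Distinct windows of length $i$ therefore give orthonormal tensors $v(z_{-i+1})\otimes\cdots\otimes v(z_0)$.

Choose a representative in $Z$ for each window. Let $H_i(\mathbf z)$ be the value of $H$ at the representative of the window of length $i$ of $\mathbf z$. Then $|H-H_j|\le w_j$. Set $h_0:=H_0$ and $h_i:=H_i-H_{i-1}$. We have $|h_0|\le w_0$ and $|h_i|\le w_{i-1}$, so the hypothesis on $w$ gives $|h_i|\le\gamma^{i-j-1}w_j$ for $0\le i\le j$.

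The function $h_i$ depends only on the window of length $i$. By (4), $h_i=H_{W_i}$ on $Z$ for a tensor $W_i$ of order $i+1$ with $\|W_i\|\le\overline M\gamma^{-j-1}w_j\sqrt{N_i}$. Tensors of different orders are orthogonal, so $H_j=H_W$ on $Z$ with
$$\|W\|\le\overline M\gamma^{-j-1}w_j\sqrt m.$$

On $Z$, the terms of order at most $j$ in (2) lie in a subspace of dimension at most $N_1+\dots+N_j\le m$. Hence $a_{2m}(Z)\le\gamma^j/\sqrt{1-\gamma^2}$. By (10), some readout approximates $H$ with error at most
$$w_j+\frac{\overline M}\gamma\left(\frac1{2\sqrt{1-\gamma^2}}+1\right)w_j.$$

For the converse, let $y$ take values in a space of dimension less than $N_{j+1}$. Some signed measure $\mu$ with total variation one, carried by the representatives of the windows of length $j+1$, satisfies $\int y\,d\mu=0$. On the inputs with a given window, let $H$ equal $w_j/2$ times the sign of the mass that $\mu$ gives to its representative. Then $H\in\mathcal F_w(Z)$, and $\int(H-\langle\overline W,y\rangle)\,d\mu=w_j/2$ for every $\overline W$. ∎
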